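# Generating exact non-dominated sets of smoothed binary problems using inexact Tchebychev scalarizations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Generating methods usually assume that their scalarized subproblems are solved exactly. We determine the cost of dropping this assumption for problems with an arbitrary feasible set in $\{0,1\}^n$ and $p$ linear objectives whose coefficients are independent, lie in $[-1,1]$, and have densities at most $\phi$. The solver accepts variable fixings and may err by $\Delta$ in each objective. We give an algorithm, based on the modified augmented weighted Tchebychev norm, that always returns the exact non-dominated set. Its expected number of solver calls is at most
$$2pn\,(n^2\phi+2)^{p-1}\exp\Big(8\sqrt{p(1+n\phi\Delta)}\Big).$$
Conversely, for $\phi\ge1$, every method that sees the feasible set only through such a solver needs $\exp(\Omega(\min\{\sqrt{n\phi\Delta},n\}))$ calls on some of these instances, whichever monotone scalarizations it uses. In this model, for fixed $p$ and polynomially bounded $\phi\geq 1$, polynomially many calls suffice in expectation if and only if $\Delta=O(\log^2n/(n\phi))$. Our main tool is a bound on the expected number of near-optimal solutions over an arbitrary feasible set. For one objective and sufficiently narrow windows, this bound is attained with equality.

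**Keywords:** Multiple objective programming; Tchebychev norm; Generating methods; Solver tolerance; Smoothed analysis

## 1. Introduction

This paper asks how accurately scalarized subproblems must be solved if the non-dominated set is to be recovered exactly, and how much extra work a less accurate solver causes. Section 1.1 describes the instances and the solver. Section 1.2 reviews earlier work, and Section 1.3 summarizes our results.

### 1.1. Preliminaries

We study the problem
$$\min\ \mathbf f(\mathbf x)=C\mathbf x\qquad\text{subject to: }\mathbf x\in X,$$
where $\emptyset\ne X\subseteq\{0,1\}^n$ and $C=(c_{ki})\in[-1,1]^{p\times n}$. Let $P=\{1,\dots,p\}$, and let $\mathbf e$ be the all-ones vector. We write $\mathbf z\leqq\mathbf z'$ and $\mathbf z<\mathbf z'$ for componentwise weak and strict inequality.

A solution $\mathbf x\in X$ is *efficient* if no $\mathbf x'\in X$ has $\mathbf f(\mathbf x')\leqq\mathbf f(\mathbf x)$ and $\mathbf f(\mathbf x')\ne\mathbf f(\mathbf x)$. The efficient solutions form $X_E$, and $Z_N=\mathbf f(X_E)$ is the *non-dominated set*.

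**Definition 1.** An instance is *$\phi$-smooth* if $X$ is fixed and the entries of $C$ are independent random variables, each with its own density on $[-1,1]$ bounded by $\phi$.

For example, an adversary may choose $X$ and assign to each coefficient an interval of length $1/\phi$, from which that coefficient is drawn uniformly.

A *subcube* is obtained from $\{0,1\}^n$ by fixing some variables. A function $g:\mathbb R^p\to\mathbb R\cup\{\infty\}$ is *monotone* if $\mathbf z\leqq\mathbf z'$ implies $g(\mathbf z)\le g(\mathbf z')$.

**Definition 2.** Let $\Delta\ge0$. A call to a *$\Delta$-solver* specifies a monotone function $g$, a subcube $F$, and a set $E$ of solutions returned by earlier calls. Let $X'=(X\cap F)\setminus E$. If $X'=\emptyset$, the solver says so. Otherwise it returns some $\hat{\mathbf x}\in X'$ such that
$$g(\mathbf f(\hat{\mathbf x}))\le g(\mathbf f(\mathbf x)+\Delta\mathbf e)\qquad\forall\,\mathbf x\in X'.\tag{1}$$

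The error is thus measured in units of the objectives, and rescaling $g$ does not reduce it. The solver may choose among the permitted answers adversarially. Because $g$ may be infinite, the definition also covers $\epsilon$-constraint subproblems and subproblems that exclude dominated regions (Klein & Hannan, 1982). In those subproblems the solver may overlook points within $\Delta$ of the boundary of the search region.

**Definition 3.** A *generating method* is a possibly randomized algorithm that knows $C$, $\phi$ and $\Delta$ and learns about $X$ only through solver calls. For every $X$, every $C$ and every $\Delta$-solver, it must output $Z_N$ with probability at least $2/3$.

We need two classical facts. A set $A\subseteq\{0,1\}^n$ *shatters* $I\subseteq\{1,\dots,n\}$ if every vector in $\{0,1\}^I$ is the restriction of a member of $A$.

**Lemma 1.** *(Pajor, 1985.) A non-empty set $A\subseteq\{0,1\}^n$ shatters at least $|A|$ sets.*

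**Proof.** We use induction on $|A|$. A singleton shatters $\emptyset$. Otherwise, split $A$ into non-empty parts $A_0$ and $A_1$ by the value of some coordinate $i$. A set shattered by either part omits $i$ and is shattered by $A$. If both parts shatter $I$, then $A$ also shatters $I\cup\{i\}$. Hence $A$ shatters at least $|A_0|+|A_1|$ sets. □

**Lemma 2.** *(Isodiametric inequality.) A measurable set $S\subseteq\mathbb R^m$ of $\ell_1$-diameter at most $D$ has volume at most $D^m/m!$.*

**Proof.** Let $K$ be the closure of $S$. The Brunn–Minkowski inequality gives $\operatorname{vol}(K)\le\operatorname{vol}(\frac12K-\frac12K)$. The latter set lies in the $\ell_1$-ball of radius $D/2$, whose volume is $D^m/m!$. □

### 1.2. Literature review

Four lines of work bear on our question.

#### 1.2.1. Tchebychev norm methods

Bowman (1976) uses weighted Tchebychev norms to reach non-dominated points. Steuer and Choo (1983) add an augmentation term, and Dächert, Gorski, and Klamroth (2012) make its coefficient as large as possible for two objectives in order to limit numerical error. Holzmann and Smith (2018) generate $Z_N$ for any $p$ with the modified augmented weighted Tchebychev (MAWT) norm
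$$\|\mathbf z\|^{\mathbf w,\epsilon}=\max_{k\in P}w_k|z_k|+\epsilon\sum_{k\in P}w_k|z_k|.$$
With the search regions of Klamroth, Lacour, and Vanderpooten (2015), $O(|Z_N|^{\lfloor p/2\rfloor})$ exact solves suffice for fixed $p\ge2$.

Remark 1 of Holzmann and Smith identifies a limit of their approach. The solver must resolve quantities of order $s^2/(pr^2)$, where $r$ bounds the objective ranges and $s$ is the smallest non-zero difference between corresponding coordinates of non-dominated points. On smooth instances, $(|Z_N|-1)s\le r$ almost surely. This precision requirement therefore tightens at least quadratically with the size of the output.

#### 1.2.2. Approximation methods

Papadimitriou and Yannakakis (2000) construct approximate non-dominated sets from an inexact "gap" subroutine. Definition 2 is an additive relative of that subroutine, with variable fixings allowed. Our output, however, must be exact.

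#### 1.2.3. Smoothed analysis

Polynomial bounds on $\mathbb E|Z_N|$ are due to Beier and Vöcking (2004) for two objectives and to Röglin and Teng (2009) for fixed $p$. Moitra and O'Donnell (2012) obtain $O(n^{2(p-1)}\phi^{p(p-1)/2})$, and Brunsch and Röglin (2015) obtain $O((n^2\phi)^{p-1})$ for quasiconcave densities. These last two bounds allow one objective to be unperturbed. Brunsch, Goyal, Rademacher, and Röglin (2014) give random instances with $\mathbb E|Z_N|=\Omega(n^{p-1})$.

Beier and Vöcking (2006), Ackermann, Newman, Röglin, and Vöcking (2007), and Röglin and Teng (2009) solve smoothed problems exactly by applying pseudopolynomial algorithms to rounded data. Those algorithms can choose the precision they need. In our setting the accuracy is prescribed and may be far coarser.

#### 1.2.4. Near-optimal solutions

The isolation lemma of Mulmuley, Vazirani, and Vazirani (1987), in the continuous form of Beier and Vöcking (2006), shows that a second solution lies within $\tau$ of the optimum with probability $O(n\phi\tau)$. Röglin and Teng (2009) extend it to several runners-up. These estimates hold for every $X$, but they concern windows $\tau=O(1/(n\phi))$.

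For wider windows, counts of order $\exp(O(\sqrt{n\tau}))$ appear in the analysis of random knapsack problems and integer programs (Goldberg & Marchetti-Spaccamela, 1984; Dyer & Frieze, 1989; Dey, Dubey, & Molinaro, 2021; Borst, Dadush, Huiberts, & Tiwari, 2023). These arguments count sets of variables with small total reduced cost in a linear relaxation with few constraints. They do not apply to an arbitrary $X$.

### 1.3. Contribution and overview

We show that on $\phi$-smooth instances the cost of solver error is governed by the quantity $n\phi\Delta$.

1. For every $X$ and every fixed MAWT scalarization with weights at least one, the expected number of solutions within $\tau$ of optimal is at most $\exp(2\sqrt{2pn\phi\tau})$ (Theorem 4). For $p=1$ and $\tau\le1/(2\phi)$, we find the exact maximum of this expectation over all feasible sets and densities (Proposition 2).
2. A list of MAWT weights fixed in advance, combined with branching, recovers $X_E$ exactly from any $\Delta$-solver. For fixed $p$, the expected number of calls is $\exp(O(\sqrt{n\phi\Delta}))$ times a polynomial in $n$ and $\phi$ (Theorem 5). A relative optimality gap of $1/(n^2\phi)$ changes our bound only by a factor depending on $p$.
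3. For fixed $p$, $\phi\ge1$ and $\log^2(n\phi)\le n\phi\Delta\le n^2$, no generating method in the sense of Definition 3 improves the order of this exponent (Theorem 8 and Corollary 9).

To our knowledge, these are the first matching bounds on the cost of exact generation with a solver of prescribed accuracy. They also turn approximation algorithms into exact ones. For fixed $p$ and $\phi$, we obtain expected time $2^{O(\sqrt n)}$ on smooth instances over the bases of any matroid given by an independence oracle.

Section 2 states the algorithm, and Section 3 analyzes it. Section 4 gives the examples that establish tightness. Section 5 treats running time, and Section 6 concludes.

## 2. Algorithm

Set
$$M=\lceil n^2\phi\rceil,\qquad\delta=\frac{2n}{M},\qquad\epsilon=\frac{\delta}{9pn}=\frac{2}{9pM},$$
and define
$$V=\Big\{\mathbf v\in\{n,n+\delta,\dots,3n\}^p:\ \max_{k\in P}v_k=3n\Big\}.$$
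Then $|V|\le p(M+1)^{p-1}\le p(n^2\phi+2)^{p-1}$. For $\mathbf v\in V$, take the weights $w_k=3n/v_k\in[1,3]$ and let
$$g_{\mathbf v}(\mathbf z)=\max_{k\in P}w_k(z_k+2n)+\epsilon\sum_{k\in P}w_k(z_k+2n).\tag{2}$$
On $[-n,n]^p$, which contains $\mathbf f(X)$, this is the MAWT distance from the reference point $-2n\mathbf e$. The function $g_{\mathbf v}$ is monotone. Since $3(1+p\epsilon)<4$, it satisfies
$$t\le g_{\mathbf v}(\mathbf z+t\mathbf e)-g_{\mathbf v}(\mathbf z)\le4t\qquad\forall\,t\ge0.\tag{3}$$
By (1) and (3), a $\Delta$-solver minimizes $g_{\mathbf v}$ to within $4\Delta$.

For each $\mathbf v$, Algorithm 1 lists near-optimal solutions using the partitioning scheme of Lawler (1972). Ranking solutions by a scalarization is familiar from two-phase methods, which use weighted sums (Przybylski, Gandibleux, & Ehrgott, 2008). All calls below have $E=\emptyset$.

**Algorithm 1.** Exact generation with an inexact solver.

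**Input:** $C$, $\phi$, $\Delta$, and a $\Delta$-solver for $X$. **Output:** $X_E$ and $Z_N$.

*Initialize*

1. Set $\widehat X\leftarrow\emptyset$.

*Main loop.* Perform Steps 2–5 for each $\mathbf v\in V$.

2. Set $L\leftarrow\{\{0,1\}^n\}$. Repeat Steps 3–5 until $L=\emptyset$.
3. Remove a subcube $F$ from $L$ and call the solver with $g_{\mathbf v}$ and $F$. If $X\cap F=\emptyset$, skip Steps 4 and 5. Otherwise let $\hat{\mathbf x}$ be the answer.
4. If this is the first call for $\mathbf v$, set $\beta\leftarrow g_{\mathbf v}(\mathbf f(\hat{\mathbf x}))+4\delta+4\Delta$.
5. If $g_{\mathbf v}(\mathbf f(\hat{\mathbf x}))\le\beta$, add $\hat{\mathbf x}$ to $\widehat X$ and branch as follows. Let $i_1,\dots,i_h$ index the free variables of $F$. For $a=1,\dots,h$, add to $L$ the subcube of $F$ whose members agree with $\hat{\mathbf x}$ at $i_1,\dots,i_{a-1}$ and differ from it at $i_a$.

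*Terminate*

6. Return the members of $\widehat X$ that are efficient within $\widehat X$, together with their images.

The subcubes created in Step 5 partition $F\setminus\{\hat{\mathbf x}\}$. The searches for different $\mathbf v$ are independent and can run in parallel. Exact objective values are needed only for solutions that the solver has returned.

## 3. Algorithm proof

We first show that every efficient solution is nearly optimal for one of the chosen weights. For $\eta\ge0$, call $\mathbf x^*\in X$ *$\eta$-efficient* if no $\mathbf x\in X$ has $\mathbf f(\mathbf x)+\eta\mathbf e<\mathbf f(\mathbf x^*)$. Efficient solutions are $0$-efficient.

**Lemma 3.** *If $\mathbf x^*$ is $\eta$-efficient, then some $\mathbf v\in V$ satisfies*
$$g_{\mathbf v}(\mathbf f(\mathbf x^*))\le\min_{\mathbf x\in X}g_{\mathbf v}(\mathbf f(\mathbf x))+4\delta+3\eta.$$

**Proof.** Let $\mathbf y=\mathbf f(\mathbf x^*)+2n\mathbf e\in[n,3n]^p$ and $\mu=\max_ky_k$. The numbers $a_k=3ny_k/\mu$ lie in $[n,3n]$, and the largest equals $3n$. Rounding them up to the grid gives $\mathbf v\in V$ with $a_k\le v_k<a_k+\delta$. Since $w_ky_k=\mu a_k/v_k$ and $\mu/v_k\le3$,
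$$\mu-3\delta\le w_ky_k\le\mu\qquad\forall\,k\in P.$$

On $\mathbf f(X)$, the augmentation term in (2) lies between $0$ and $9pn\epsilon=\delta$. Hence $g_{\mathbf v}(\mathbf f(\mathbf x^*))\le\mu+\delta$. Every $\mathbf x\in X$ has an index $k$ with $f_k(\mathbf x)\ge f_k(\mathbf x^*)-\eta$, and so
$$g_{\mathbf v}(\mathbf f(\mathbf x))\ge w_k(y_k-\eta)\ge\mu-3\delta-3\eta.$$
The two estimates give the claim. □

**Proposition 1.** *For every $X$, every $C\in[-1,1]^{p\times n}$ and every $\Delta$-solver, Algorithm 1 terminates and returns $X_E$ and $Z_N$.*

**Proof.** Each child subcube has fewer free variables than its parent, so the algorithm terminates.

Let $\mathbf x^*$ be efficient, and take $\mathbf v$ from Lemma 3 with $\eta=0$. In the search for $\mathbf v$ we have $g_{\mathbf v}(\mathbf f(\mathbf x^*))\le\beta-4\Delta$. Whenever a subcube containing $\mathbf x^*$ is processed, the answer $\hat{\mathbf x}$ therefore passes the test in Step 5. Either $\hat{\mathbf x}=\mathbf x^*$, or a child containing $\mathbf x^*$ enters $L$. Thus $X_E\subseteq\widehat X$ at termination.

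Because $X$ is finite, every inefficient solution is dominated by an efficient one. Step 6 consequently retains exactly $X_E$. □

The work done by Algorithm 1 depends on the number of near-optimal solutions. The next theorem bounds this number with no structural assumption on $X$.

**Theorem 4.** *Consider a $\phi$-smooth instance. Let $g:\mathbb R^p\to\mathbb R$ be a fixed continuous monotone function with $g(\mathbf z+t\mathbf e)\ge g(\mathbf z)+t$ for all $\mathbf z$ and all $t\ge0$. For $\tau\ge0$, let*
$$A_\tau=\Big\{\mathbf x\in X:\ g(C\mathbf x)\le\min_{\mathbf x'\in X}g(C\mathbf x')+\tau\Big\}.$$
*Then*
$$\mathbb E|A_\tau|\ \le\ \sum_{m=0}^n\binom nm\frac{(2p\phi\tau)^m}{m!}\ \le\ \exp\Big(2\sqrt{2pn\phi\tau}\Big).\tag{4}$$

**Proof.** By Lemma 1, the first inequality follows if every index set $I$ of size $m\ge1$ satisfies
$$\Pr[A_\tau\text{ shatters }I]\le\frac{(2p\phi\tau)^m}{m!}.\tag{5}$$
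Fix $I$, and condition on all columns of $C$ outside $I$.

*Change of variables.* For $i\in I$, write $c_{ki}=Q_{ki}(u_{ki})$, where $Q_{ki}$ is the quantile function of $c_{ki}$ and the $u_{ki}$ are independent and uniform on $(0,1)$. The distribution function of $c_{ki}$ is $\phi$-Lipschitz and maps $Q_{ki}(u)$ to $u$. Therefore
$$Q_{ki}(u)-Q_{ki}(u')\ge(u-u')/\phi\qquad\text{for }u\ge u'.\tag{6}$$

Decompose the column $\mathbf u_i=(u_{ki})_{k\in P}$ as $\mathbf u_i=\mathbf b_i+s_i\mathbf e$, where $s_i=\min_ku_{ki}$. Then $\mathbf b_i$ lies on one of the $p$ facets $\{\mathbf b\in[0,1]^p:b_k=0\}$, each of $(p-1)$-dimensional volume one. On the region where a given $k$ attains the minimum, this change of variables is linear with determinant $\pm1$.

For fixed $\mathbf b=(\mathbf b_i)_{i\in I}$, let $S_{\mathbf b}$ consist of all $\mathbf s\in\mathbb R^I$ such that every $\mathbf b_i+s_i\mathbf e$ lies in $(0,1)^p$ and the resulting set $A_\tau$ shatters $I$. By Fubini's theorem, the conditional probability of shattering $I$ is at most
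$$p^m\sup_{\mathbf b}\operatorname{vol}(S_{\mathbf b}).\tag{7}$$

*Diameter of $S_{\mathbf b}$.* Take $\mathbf s,\mathbf s'\in S_{\mathbf b}$. Let $C$ and $C'$ be the corresponding matrices, and let $G$ and $G'$ be the corresponding minima of $g$ over $X$. Put
$$I^+=\{i\in I:s_i>s'_i\},\qquad\alpha=\frac1\phi\sum_{i\in I^+}(s_i-s_i'),\qquad\alpha'=\frac1\phi\sum_{i\in I\setminus I^+}(s'_i-s_i).$$

Since $I$ is shattered under $C$, some $\mathbf x\in X$ with $g(C\mathbf x)\le G+\tau$ equals one on $I^+$ and zero on $I\setminus I^+$. The two matrices agree outside $I$, so (6) gives $C'\mathbf x+\alpha\mathbf e\leqq C\mathbf x$. It follows that
$$G+\tau\ \ge\ g(C\mathbf x)\ \ge\ g(C'\mathbf x)+\alpha\ \ge\ G'+\alpha.$$
Exchanging $\mathbf s$ and $\mathbf s'$ gives $G'+\tau\ge G+\alpha'$. Adding the two inequalities cancels the optimal values and leaves
$$\|\mathbf s-\mathbf s'\|_1=\phi(\alpha+\alpha')\le2\phi\tau.$$
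Lemma 2 now gives $\operatorname{vol}(S_{\mathbf b})\le(2\phi\tau)^m/m!$. Together with (7), this proves (5).

*Summation.* With $a=2pn\phi\tau$, the sum in (4) is at most
$$\sum_{m\ge0}\frac{a^m}{(m!)^2}\le\Big(\sum_{m\ge0}\frac{a^{m/2}}{m!}\Big)^2=\exp(2\sqrt a).\qquad\square$$

We can now bound the number of solver calls.

**Theorem 5.** *On a $\phi$-smooth instance, and with any $\Delta$-solver, the expected number of calls made by Algorithm 1 is at most*
$$2pn\,(n^2\phi+2)^{p-1}\exp\Big(8\sqrt{p(1+n\phi\Delta)}\Big).$$

**Proof.** Fix $\mathbf v\in V$, and define $A_\tau$ with $g=g_{\mathbf v}$ and $\tau=8\Delta+4\delta$. The first answer is within $4\Delta$ of optimal, so $\beta$ exceeds the optimal value by at most $\tau$. Every solution accepted in Step 5 thus belongs to $A_\tau$.

The children of $F$ partition $F\setminus\{\hat{\mathbf x}\}$, so no solution is accepted twice for the same $\mathbf v$. Each accepted solution creates at most $n$ subcubes. Whatever the solver answers, the search for $\mathbf v$ therefore makes at most $1+n|A_\tau|\le2n|A_\tau|$ calls.

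The function $g_{\mathbf v}$ does not depend on $C$, and by (3) it meets the conditions of Theorem 4. Since $\delta\le2/(n\phi)$, we have $n\phi\tau\le8(1+n\phi\Delta)$. Hence
$$\mathbb E|A_\tau|\le\exp\Big(8\sqrt{p(1+n\phi\Delta)}\Big).$$
Summing over $V$ gives the result. □

The same estimates count the solutions near the non-dominated set.

**Corollary 6.** *On a $\phi$-smooth instance, the expected number of $\eta$-efficient solutions is at most $p(n^2\phi+2)^{p-1}\exp\big(8\sqrt{p(1+n\phi\eta)}\big)$.*

**Proof.** By Lemma 3, each such solution belongs to $A_{4\delta+3\eta}$ for some $g_{\mathbf v}$. Apply Theorem 4 and sum over $V$. □

**Remark 1.** Two common sources of error fit Definition 2 for the calls made by Algorithm 1.

- *A relative optimality gap.* Suppose that the solver returns a value at most $1+\gamma$ times the optimum. Since $g_{\mathbf v}\le11n$ on $\mathbf f(X)$, inequality (3) shows that (1) holds with $\Delta=11\gamma n$.
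- *Rounded data.* Suppose that the solver optimizes exactly after changing each coefficient by at most $\rho$. Each value of $g_{\mathbf v}$ changes by at most $4n\rho$, so (1) holds with $\Delta=8n\rho$.

In either case, an error of order $1/(n^2\phi)$ gives $n\phi\Delta=O(1)$. This accuracy does not depend on $p$, on $|Z_N|$, or on the step size $s$.

## 4. Examples

### 4.1. An instance attaining the counting bound

For one objective, the unconstrained problem is exactly the worst case of Theorem 4.

**Proposition 2.** *Let $p=1$, $g(z)=z$, $X=\{0,1\}^n$, $\phi\ge1/2$ and $\tau\le1/(2\phi)$. If the coefficients are independent and uniform on $[-1/(2\phi),1/(2\phi)]$, then the first inequality in (4) is an equality.*

**Proof.** Flipping the coordinates in a set $I$ of size $m$ in the optimal solution increases its cost by $\sum_{i\in I}|c_{1i}|$. The summands are independent and have density $2\phi$ on $[0,1/(2\phi)]$. Their sum is at most $\tau$ with probability $(2\phi\tau)^m/m!$. Now sum over $I$. □

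### 4.2. Instances that are hard for every generating method

A different method might avoid listing near-optimal solutions. We show that it must still pay an exponent of the same order. The examples are cardinality-constrained selection problems with one cost objective and $p-1$ profit objectives. The weakness of variable fixings against a cardinality constraint is in the spirit of Jeroslow (1974).

Throughout this subsection, the solver for $X$ returns an exact minimizer and breaks ties lexicographically. It is a $\Delta$-solver, and a generating method can rely on nothing stronger than (1).

**Lemma 7.** *Let $1\le j\le q\le n$ and $X=\{\mathbf x\in\{0,1\}^n:\sum_ix_i=q\}$. Suppose that rows $2,\dots,p$ of $C$ are non-positive, and that $c_{1i}\le\Delta/j$ for all $i$ in a set $J$. Let $B$ be a set of binary vectors $\mathbf y$ that have exactly $q-j$ ones, all in $J$, and satisfy $f_1(\mathbf y)<\min_{\mathbf x\in X}f_1(\mathbf x)$. Then every generating method makes at least $|B|/\big(6\binom qj\big)$ calls in expectation on $(X,C)$.*

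**Proof.** A *completion* of $\mathbf y\in B$ is obtained by changing $j$ of its zeros in $J$ to ones. Every completion $\mathbf x$ lies in $X$ and satisfies $\mathbf f(\mathbf x)\leqq\mathbf f(\mathbf y)+\Delta\mathbf e$. Say that a call $(g,F,E)$ *exposes* $\mathbf y$ if $\mathbf y\in F$ and no completion of $\mathbf y$ lies in $F\setminus E$.

If a call does not expose $\mathbf y$, then its answer for $X$ is also permitted for $X\cup\{\mathbf y\}$. This is clear when $\mathbf y\notin F$. Otherwise some completion $\mathbf x$ lies in $F\setminus E$, and the answer satisfies
$$g(\mathbf f(\hat{\mathbf x}))\le g(\mathbf f(\mathbf x))\le g(\mathbf f(\mathbf y)+\Delta\mathbf e).$$

Equip $X\cup\{\mathbf y\}$ with a $\Delta$-solver that copies the answer for $X$ whenever this is permitted. Run the method on both feasible sets with the same random choices. The runs coincide unless $\mathbf y$ is exposed in the run on $X$. The correct outputs differ, because $\mathbf f(\mathbf y)$ is a new non-dominated point. With probability at least $1/3$ both runs are correct, so $\mathbf y$ is exposed with probability at least $1/3$.

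It remains to count the vectors exposed by $T$ calls. If a call $(g,F,E)$ exposes $\mathbf y$, one of two cases holds.

*Case 1: Some completion of $\mathbf y$ lies in $E$.* Then $\mathbf y$ arises by deleting $j$ ones from a returned solution. There are at most $T\binom qj$ such vectors.

*Case 2: No completion of $\mathbf y$ lies in $F$.* Let $J_F$ consist of the indices in $J$ that $F$ does not fix to zero. It contains the $q-j$ ones of $\mathbf y$. Its remaining indices are free in $F$, so there are fewer than $j$ of them. Hence $|J_F|<q$, and this call exposes at most $\binom q{q-j}=\binom qj$ vectors in this way.

Taking expectations gives $|B|/3\le2\binom qj\,\mathbb E T$. □

Without random coefficients, any positive error can force nearly complete enumeration.

**Proposition 3.** *For every $\Delta>0$ there is a deterministic instance with $|Z_N|=1$ on which every generating method makes $\Omega(2^n/n^{3/2})$ calls in expectation.*

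**Proof.** Set $c_{1i}=\min\{\Delta,1\}$ for all $i$, and set the other rows to zero. Apply Lemma 7 with $j=1$, $q=\lceil n/2\rceil$, $J=\{1,\dots,n\}$, and $B$ the set of all binary vectors with $q-1$ ones. □

On smooth instances, the same argument matches the exponent of Theorem 5.

**Theorem 8.** *Let $\phi\ge1$, and suppose that*
$$j=\Big\lfloor\min\Big\{\frac{\sqrt{n\phi\Delta}}{10},\ \frac n{80}\Big\}\Big\rfloor\ge1.$$
*Consider the $\phi$-smooth instance with $X=\{\mathbf x\in\{0,1\}^n:\sum_ix_i=76j\}$, first-row coefficients uniform on $[0,1/\phi]$, and all other coefficients uniform on $[-1,0]$. With probability at least $1-4/j$ over $C$, every generating method makes at least $4^j/(66j)$ calls in expectation over its own random choices.*

**Proof.** The numbers $n\phi c_{1i}$ are independent and uniform on $[0,n]$. Let $t_1\le\dots\le t_n$ be their order statistics, and let $t_0=0$. For $d=b-a\ge1$, the variable $(t_b-t_a)/n$ has the beta distribution with parameters $d$ and $n+1-d$. Thus $t_b-t_a$ has mean $nd/(n+1)$ and variance at most $d$. In particular, $\mathbb E\,t_{75j}\ge74j$, because $n\ge80$.

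By Chebyshev's inequality, the conditions
$$t_{80j}-t_{70j}\le12j,\qquad t_{75j}>60j,\qquad t_{80j}\le100j\tag{8}$$
all hold except with probability at most
$$\frac{10j}{(2j)^2}+\frac{75j}{(14j)^2}+\frac{80j}{(20j)^2}<\frac4j.$$

Assume (8). Let $q=76j$, and let $J$ index the $80j$ smallest first-row coefficients. For $i\in J$ we have $c_{1i}\le100j/(n\phi)\le\Delta/j$.

Let $B$ consist of the vectors that select the $70j$ cheapest items and any $5j$ of the next $10j$. Each $\mathbf y\in B$ has $q-j$ ones, all in $J$. By (8),
$$n\phi f_1(\mathbf y)\ \le\ \sum_{i=1}^{75j}t_i+5j\cdot12j\ <\ \sum_{i=1}^{75j}t_i+j\,t_{75j}\ \le\ \sum_{i=1}^{76j}t_i\ =\ n\phi\min_{\mathbf x\in X}f_1(\mathbf x).$$
Lemma 7 therefore applies. Finally,
$$|B|=\binom{10j}{5j}\ge\frac{1024^j}{11j}\qquad\text{and}\qquad\binom{76j}{j}\le(76e)^j\le256^j,$$
so $|B|/\big(6\binom qj\big)\ge4^j/(66j)$. □

Let $K(n,p,\phi,\Delta)$ be the infimum, over generating methods, of the worst expected number of calls over all $\phi$-smooth instances and $\Delta$-solvers.

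**Corollary 9.** *Fix $p$, and let $\phi\ge1$ and $\Delta$ depend on $n$. As $n\to\infty$:*

*(a) If $\log^2(n\phi)\le n\phi\Delta\le n^2$, then $\log K=\Theta(\sqrt{n\phi\Delta})$.*

*(b) If $\phi$ is polynomially bounded in $n$, then $K$ is polynomially bounded if and only if $\Delta=O\big(\log^2n/(n\phi)\big)$.*

**Proof.** Proposition 1 and Theorem 5 give $\log K=O(\log(n\phi)+\sqrt{n\phi\Delta})$. This proves the upper bound in (a) and sufficiency in (b).

For $j\ge8$, Theorem 8 gives $K\ge4^j/(132j)$. Under the hypothesis of (a), $j\ge\lfloor\sqrt{n\phi\Delta}/80\rfloor\to\infty$, which proves the lower bound. In (b), if $n\phi\Delta/\log^2n$ is unbounded, then so is $j/\log n$, and $K$ is not polynomially bounded. □

**Remark 2.** These lower bounds concern the access model of Definitions 2 and 3. They do not restrict an algorithm that inspects a description of $X$, or one whose solver enforces arbitrary additional constraints exactly.

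## 5. Running time

We now fix $p$ and charge unit cost for arithmetic operations. Step 6 handles at most $2^n$ distinct solutions, so the method of Kung, Luccio, and Preparata (1975) performs it in time $|\widehat X|\cdot\operatorname{poly}(n)$. If each solver call takes time at most $T$, then Theorem 5 bounds the expected running time on $\phi$-smooth instances by
$$(T+1)\operatorname{poly}(n,\phi)\exp\Big(8\sqrt{pn\phi\Delta}\Big).\tag{9}$$

In particular, fix $\phi$ and suppose that a polynomial-time algorithm minimizes each $g_{\mathbf v}$, under arbitrary variable fixings, with additive error $o(n)$. Then $Z_N$ can be generated exactly in expected time $2^{o(n)}$.

Matroids provide an application. In the independence oracle model, there is no pseudopolynomial algorithm for finding a basis of prescribed weight (Doron-Arad, Kulik, & Shachnai, 2024). The rounding approach of Section 1.2.3 therefore lacks its usual subroutine.

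**Corollary 10.** *Fix $p$, and let $X$ be the set of incidence vectors of the bases of an $n$-element matroid given by an independence oracle. On $\phi$-smooth instances, $X_E$ and $Z_N$ can be generated exactly in expected time $\exp(O(\sqrt{n\phi}))$.*

**Proof.** We construct a polynomial-time solver for the calls of Algorithm 1. We use the fact that a point on a $d$-dimensional face of a matroid polytope has at most $2d$ fractional coordinates (Grandoni, Ravi, Singh, & Zenklusen, 2014).

Round the entries of $C$ to the nearest multiples of $1/n$, obtaining $\widetilde C$. Then $\|(C-\widetilde C)\mathbf x\|_\infty\le1/2$ on $[0,1]^n$. For a subcube $F$, the polytope $R=\operatorname{conv}(X\cap F)$ is a face of the matroid polytope. The greedy algorithm decides whether it is empty and optimizes linear functions over it.

Suppose that $R\neq\emptyset$. In polynomial time, the ellipsoid method (Grötschel, Lovász, & Schrijver, 1988) finds a minimizer $\bar{\mathbf x}$ of the convex piecewise linear function $g_{\mathbf v}(\widetilde C\mathbf x)$ over $R$. It also finds a vertex $\mathbf x'$ of $\{\mathbf x\in R:\widetilde C\mathbf x=\widetilde C\bar{\mathbf x}\}$. This vertex lies on a face of $R$ of dimension at most $p$, so it has at most $2p$ fractional coordinates.

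Use the greedy algorithm to find a basis $\hat{\mathbf x}\in F$ that agrees with all integral coordinates of $\mathbf x'$. One exists because $\mathbf x'$ is a convex combination of bases in $F$. Then $\|C\hat{\mathbf x}-\widetilde C\bar{\mathbf x}\|_\infty\le2p+1/2$. By monotonicity and (3), every $\mathbf x\in X\cap F$ satisfies
$$g_{\mathbf v}(C\hat{\mathbf x})\le g_{\mathbf v}(\widetilde C\bar{\mathbf x})+8p+2\le g_{\mathbf v}(\widetilde C\mathbf x)+8p+2\le g_{\mathbf v}(C\mathbf x)+8p+4.$$
By (3) again, (1) holds with $\Delta=8p+4$. The result follows from (9). □

## 6. Conclusion

On smooth binary instances with a fixed number of objectives, exact generation does not require a solver that can tell neighboring non-dominated points apart. A fixed list of MAWT scalarizations tolerates an error $\Delta$ at the cost of a factor $\exp(O(\sqrt{n\phi\Delta}))$ in the bound on solver calls. In the solver model and parameter range of Corollary 9, no choice of monotone scalarizations improves the order of this exponent.

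Several questions remain. The constants in the exponents of Theorems 5 and 8 differ, and we do not know the correct dependence of the exponent on $p$. Our counting argument uses binary variables and perturbs every coefficient, so general integer variables and structural zeros need further ideas. Finally, we have not tested Algorithm 1 computationally. An adaptive choice of weights may reduce its polynomial factor when the non-dominated set is small.

## References

Ackermann, H., Newman, A., Röglin, H., & Vöcking, B. (2007). Decision-making based on approximate and smoothed Pareto curves. *Theoretical Computer Science, 378*, 253–270.

Beier, R., & Vöcking, B. (2004). Random knapsack in expected polynomial time. *Journal of Computer and System Sciences, 69*, 306–329.

Beier, R., & Vöcking, B. (2006). Typical properties of winners and losers in discrete optimization. *SIAM Journal on Computing, 35*, 855–881.

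Borst, S., Dadush, D., Huiberts, S., & Tiwari, S. (2023). On the integrality gap of binary integer programs with Gaussian data. *Mathematical Programming, 197*, 1221–1263.

Bowman, V. J. (1976). On the relationship of the Tchebycheff norm and the efficient frontier of multiple-criteria objectives. In *Multiple criteria decision making* (pp. 76–86). Springer.

Brunsch, T., Goyal, N., Rademacher, L., & Röglin, H. (2014). Lower bounds for the average and smoothed number of Pareto-optima. *Theory of Computing, 10*, 237–256.

Brunsch, T., & Röglin, H. (2015). Improved smoothed analysis of multiobjective optimization. *Journal of the ACM, 62*(1), Article 4.

Dächert, K., Gorski, J., & Klamroth, K. (2012). An augmented weighted Tchebycheff method with adaptively chosen parameters for discrete bicriteria optimization problems. *Computers and Operations Research, 39*, 2929–2943.

Dey, S. S., Dubey, Y., & Molinaro, M. (2021). Branch-and-bound solves random binary IPs in polytime. In *Proceedings of SODA 2021*.

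Doron-Arad, I., Kulik, A., & Shachnai, H. (2024). Lower bounds for matroid optimization problems with a linear constraint. In *Proceedings of ICALP 2024*.

Dyer, M. E., & Frieze, A. M. (1989). Probabilistic analysis of the multidimensional knapsack problem. *Mathematics of Operations Research, 14*, 162–176.

Goldberg, A. V., & Marchetti-Spaccamela, A. (1984). On finding the exact solution of a zero-one knapsack problem. In *Proceedings of STOC 1984*.

Grandoni, F., Ravi, R., Singh, M., & Zenklusen, R. (2014). New approaches to multi-objective optimization. *Mathematical Programming, 146*, 525–554.

Grötschel, M., Lovász, L., & Schrijver, A. (1988). *Geometric algorithms and combinatorial optimization*. Springer.

Holzmann, T., & Smith, J. C. (2018). Solving discrete multi-objective optimization problems using modified augmented weighted Tchebychev scalarizations. *European Journal of Operational Research, 271*, 436–449.

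Jeroslow, R. G. (1974). Trivial integer programs unsolvable by branch-and-bound. *Mathematical Programming, 6*, 105–109.

Klamroth, K., Lacour, R., & Vanderpooten, D. (2015). On the representation of the search region in multi-objective optimization. *European Journal of Operational Research, 245*, 767–778.

Klein, D., & Hannan, E. (1982). An algorithm for the multiple objective integer linear programming problem. *European Journal of Operational Research, 9*, 378–385.

Kung, H. T., Luccio, F., & Preparata, F. P. (1975). On finding the maxima of a set of vectors. *Journal of the ACM, 22*, 469–476.

Lawler, E. L. (1972). A procedure for computing the K best solutions to discrete optimization problems and its application to the shortest path problem. *Management Science, 18*, 401–405.

Moitra, A., & O'Donnell, R. (2012). Pareto optimal solutions for smoothed analysts. *SIAM Journal on Computing, 41*, 1266–1284.

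Mulmuley, K., Vazirani, U. V., & Vazirani, V. V. (1987). Matching is as easy as matrix inversion. *Combinatorica, 7*, 105–113.

Pajor, A. (1985). *Sous-espaces $\ell_1^n$ des espaces de Banach*. Hermann.

Papadimitriou, C. H., & Yannakakis, M. (2000). On the approximability of trade-offs and optimal access of web sources. In *Proceedings of FOCS 2000*.

Przybylski, A., Gandibleux, X., & Ehrgott, M. (2008). Two-phase algorithms for the bi-objective assignment problem. *European Journal of Operational Research, 185*, 509–533.

Röglin, H., & Teng, S.-H. (2009). Smoothed analysis of multiobjective optimization. In *Proceedings of FOCS 2009*.

Steuer, R., & Choo, E. (1983). An interactive weighted Tchebycheff procedure for multiple objective programming. *Mathematical Programming, 26*, 326–344.
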